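\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title[Inertial multiobjective dynamics: a short proof of convergence]
{Inertial multiobjective dynamics: a short proof of convergence to weak Pareto optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We give a short, self-contained proof of the theorem of Attouch and Garrigos: for convex objectives, and under their condition on the friction, the bounded trajectories of the inertial multi-objective gradient system converge weakly to weak Pareto optima. Once the energy is known to decrease, a single first-order inequality gives both the convergence and the optimality of the limit. It also gives a rate $\mathcal O(1/t)$ for the values.

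\section{Introduction}

Let $f_1,\dots,f_q$ be continuously differentiable functions on a real Hilbert space $\HH$, and let $m,\gamma>0$. This note is about the Inertial Multi-Objective Gradient system
\begin{equation*}
{\rm (IMOG)}\qquad m\ddot u(t)+\gamma\dot u(t)=s(u(t)),
\end{equation*}
where $-s(x)$ is the point of $\co\{\nabla f_1(x),\dots,\nabla f_q(x)\}$ closest to the origin. It was introduced by Attouch and Garrigos \cite{AG}. Their main theorem \cite[Theorem 4.7]{AG} says that, for convex $f_i$, a bounded trajectory converges weakly to a weak Pareto optimum if $\gamma^2>mL_i$ for all $i$, where $L_i$ is the Lipschitz constant of $\nabla f_i$ on that trajectory. Our aim is a simpler proof of this theorem. Two lines of earlier work are relevant.

\smallskip

a) The proof in \cite{AG} adapts the method of Alvarez \cite{Al} for the heavy ball with friction, which is the case $q=1$. It starts from a family of decreasing energies $\E_i$, and derives $L^\infty$ and $L^2$ bounds on $\dot u$ and $\ddot u$. It then obtains a second-order differential inequality for $\|u(t)-z\|^2$. The right-hand side contains the barycentric weights of $-s(u(t))$, which are handled by a measurable selection theorem. A lemma on such inequalities, followed by Opial's lemma, gives convergence. The limit is identified separately, through the demiclosedness of $x\mapsto\co\{\nabla f_i(x)\}$ and the sufficiency of the first-order optimality condition. We know of no other proof for (IMOG). The closest later one is due to Sonntag and Peitz \cite[Section 4]{SP1}. It concerns a modified system, for which any positive friction is allowed, and it also rests on the second-order lemma and on demiclosedness.

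\smallskip

b) To obtain rates for inertial methods, one usually measures distances from an extrapolated point instead of the current one. See Su, Boyd and Cand\`es \cite{SBC} for vanishing friction, and Ghadimi, Feyzmahdavian and Johansson \cite{GFJ} for the discrete heavy ball. With several objectives, one also bounds a convex combination by its worst term. This leads to the merit function studied by Tanabe, Fukuda and Yamashita \cite{TFY}, and used for other inertial systems by Sonntag and Peitz \cite{SP2}, Yin \cite{Yin}, and Jiang and Luo \cite{JL}.

\smallskip

We take the energies $\E_i$ and their decrease from \cite{AG}, and we take the two devices of b). What links them is that $\E_i$ is, up to a kinetic term, \emph{the tangent approximation of $f_i$ at $u$, evaluated at the extrapolated point} $y=u+\frac m\gamma\dot u$. Convexity then gives at once, for \emph{every} $z\in\HH$, a nonnegative function $W_z$ such that
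\[
\dot W_z(t)\le \max_i\big(f_i(z)-\E_i^\infty\big),\qquad \E_i^\infty:=\lim_{t\to+\infty}\E_i(t).
\]
The right-hand side does not depend on $t$, so it cannot be negative, and this gives optimality. It vanishes when $z$ is a weak cluster point, and this gives convergence by Opial's argument \cite{Op}. Thus the $L^\infty$ bounds, the measurable selection, the second-order lemma, the demiclosedness and the optimality condition all leave the proof, and no other lemma is quoted in their place. Besides calculus, we use only the weak sequential compactness of closed balls and the weak lower semicontinuity of continuous convex functions.

Section 2 fixes the definitions. Section 3 recalls why trajectories exist, and shows by an example that the friction hypothesis cannot be omitted. Section 4 contains the whole proof of the theorem, and does not depend on Section 3.

\section{Weak Pareto optima and the steepest descent direction}

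The index $i$ always runs over $\{1,\dots,q\}$. A point $z\in\HH$ is a \textit{weak Pareto optimum} if there is no $x\in\HH$ with $f_i(x)<f_i(z)$ for all $i$.

We need two facts about the \textit{steepest descent direction} $s(x)$:
\begin{align}
\langle -s(x),d\rangle&\le\max_i\,\langle\nabla f_i(x),d\rangle &&\text{for all } d\in\HH,\label{E:hull}\\
\langle\nabla f_i(x),s(x)\rangle&\le-\|s(x)\|^2 &&\text{for all } i.\label{E:descent}
\end{align}
The first holds because $p=-s(x)$ is a convex combination of the gradients. The second is the inequality $\langle p,\nabla f_i(x)-p\rangle\ge0$, which holds because $p$ minimizes the norm on the segment $[p,\nabla f_i(x)]$.

\section{Trajectories of (IMOG)}

\subsection{Existence}

A \textit{trajectory} is a continuous map $u:[t_0,+\infty[\to\HH$ which is of class $C^2$ and satisfies (IMOG) on $]t_0,+\infty[$. For completeness we recall the existence result \cite[Theorem 3.5]{AG}. The argument is standard, and the continuity of $s$ goes back to \cite{AGo}.

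\begin{proposition}
If $\dim\HH<+\infty$ and the $\nabla f_i$ are Lipschitz on $\HH$, then there is a trajectory with any prescribed initial position and velocity.
\end{proposition}

\begin{proof}
Given $x,x'$, let $\eta=\max_i\|\nabla f_i(x)-\nabla f_i(x')\|$. By \eqref{E:hull} at $x'$ and \eqref{E:descent} at $x$, we have $\langle-s(x'),s(x)\rangle\le\eta\|s(x)\|-\|s(x)\|^2$. Exchanging $x$ and $x'$ and adding gives
\[
\|s(x)-s(x')\|^2\le\eta\,(\|s(x)\|+\|s(x')\|).
\]
Since $\|s\|\le\max_i\|\nabla f_i\|$, the field $s$ is continuous and grows at most linearly. Peano's theorem, applied to the first-order equation for $X=(u,\dot u)$, gives a maximal solution, which is global unless it becomes unbounded in finite time \cite[Chapter II, Theorems 2.1 and 3.1]{Ha}. This cannot happen, because linear growth makes $\frac{d}{dt}\log(1+\|X\|^2)$ bounded.
\end{proof}

\subsection{An example}

For a single convex objective, any positive friction makes bounded trajectories converge weakly \cite{Al}. This is false for two objectives. The next example is in the spirit of the rotation example of Attouch and Maing\'e \cite[Section 2.4]{AM} for cocoercive operators.

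\begin{example}\label{Ex:periodic}
Let $m=1$, $\HH=\R^2$, $0<\gamma\le1$, and
\[
f_\pm(x)=\tfrac18(1+\|x\|^2)^2+\gamma\Big[x_2(x_1\pm2)+(\|x\|^2-1)(x_1\pm1)(\gamma x_1-x_2)\Big].
\]
The Hessian of the first term is at least $\frac12(1+\|x\|^2)I$. The bracket is a polynomial of degree four, whose Hessian has norm at most $C(1+\|x\|^2)$ with $C$ independent of $\gamma$. So $f_+$ and $f_-$ are strongly convex when $\gamma$ is small. Let $u(t)=(\cos t,\sin t)$. Computing in the orthonormal basis $(u,\dot u)$, we find
\[
\nabla f_\pm(u)=(u-\gamma\dot u)+\lambda_\pm(\gamma u+\dot u),\qquad\lambda_\pm=2\gamma\cos t\,(\cos t\pm1).
\]
The vectors $u-\gamma\dot u$ and $\gamma u+\dot u$ are orthogonal, and $\lambda_+\lambda_-\le0$. Hence $s(u)=-u+\gamma\dot u=\ddot u+\gamma\dot u$, so that $u$ is a nonconstant periodic trajectory.
\end{example}

\section{Asymptotic properties of (IMOG)}

From now on the $f_i$ are convex, and $u$ is a trajectory satisfying the hypothesis of \cite{AG}:
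\begin{equation*}
{\rm(HP)}\qquad \text{for all $i$, \ $\nabla f_i$ is $L_i$-Lipschitz on the set $u([t_0,+\infty[)$, \ and \ $\gamma^2>mL_i$.}
\end{equation*}
No Lipschitz property is assumed away from the trajectory.

We first normalize. Fix $t_1>t_0$, replace $u(t)$ by $u(t_1+\frac m\gamma t)$, and replace $f_i$ by $\frac m{\gamma^2}f_i$. This multiplies $s$ by $\frac m{\gamma^2}$ and preserves the weak Pareto optima. So we may assume that $u$ is $C^2$ on $[0,+\infty[$ and that, writing $g_i(t):=\nabla f_i(u(t))$,
\begin{equation}\label{E:normal}
\ddot u+\dot u=s(u),\qquad\|g_i(t')-g_i(t)\|\le L\|u(t')-u(t)\|,\qquad L<1.
\end{equation}

\subsection{Dissipation}

The energies of \cite{AG} now read
\begin{equation}\label{E:energy}
\E_i:=f_i(u)+\langle g_i,\dot u\rangle+\|\dot u\|^2.
\end{equation}
Their decrease is \cite[Proposition 4.2]{AG}, and we repeat the computation.

\begin{proposition}[Dissipation]\label{P:dissipation}
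Each $\E_i$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{E:dissipation}
\dot\E_i\le-(1-L)\|\dot u\|^2-\|\ddot u\|^2.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{E:normal}, the real function $\langle g_i,\dot u\rangle$ is locally Lipschitz, and so is $\E_i$. The increment of $\langle g_i,\dot u\rangle$ from $t$ to $t'>t$ is at most
$\langle g_i(t),\dot u(t')-\dot u(t)\rangle+L\|u(t')-u(t)\|\,\|\dot u(t')\|$.
Its derivative, where it exists, is therefore at most $\langle g_i,\ddot u\rangle+L\|\dot u\|^2$. Hence
\[
\dot\E_i\le\langle g_i,\dot u+\ddot u\rangle+L\|\dot u\|^2+2\langle\dot u,\ddot u\rangle .
\]
By \eqref{E:descent} the first term is at most $-\|\dot u+\ddot u\|^2$. Expanding this square gives \eqref{E:dissipation}.
\end{proof}

\subsection{Energy estimates}

\begin{proposition}[Energy estimates]\label{P:estimates}
If $u$ is bounded, then $\dot u\in L^2(0,+\infty;\HH)$ and $\dot u(t)\to0$. Moreover $\E_i(t)$ decreases to a finite limit $\E_i^\infty$, and $f_i(u(t))\to\E_i^\infty$.
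\end{proposition}

\begin{proof}
By \eqref{E:normal}, $g_i$ is bounded. Since $f_i$ lies above its tangent at $u(0)$, $f_i(u)$ is bounded from below. So the nonincreasing function $\E_i\ge f_i(u)-\frac14\|g_i\|^2$ has a finite limit, and \eqref{E:dissipation} gives $\dot u,\ddot u\in L^2$. Then $\|\dot u\|^2$ and its derivative $2\langle\dot u,\ddot u\rangle$ are both integrable, so $\dot u\to0$. By \eqref{E:energy}, $\E_i-f_i(u)\to0$.
\end{proof}

\subsection{Convergence to a weak Pareto optimum}

\begin{theorem}[Attouch--Garrigos]\label{T:main}
Let $f_1,\dots,f_q$ be convex and continuously differentiable, and let $u$ be a bounded trajectory of {\rm(IMOG)} for which {\rm(HP)} holds. Then, as $t\to+\infty$, $u(t)$ converges weakly to a weak Pareto optimum.
\end{theorem}

The idea is to follow the point $y:=u+\dot u$, whose velocity is $\dot y=s(u)$. The first two terms of \eqref{E:energy} add up to $f_i(u)+\langle g_i,y-u\rangle$, the value at $y$ of the tangent to $f_i$ at $u$. This gives the following inequality.

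\begin{lemma}\label{L:key}
For every $z\in\HH$ and $t\ge0$,
\begin{equation}\label{E:key}
\frac d{dt}\,\frac12\|y(t)-z\|^2\le\|\dot u(t)\|^2+\max_i\big(f_i(z)-\E_i(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side is $\langle-s(u),z-y\rangle$, which is at most $\max_i\langle g_i,z-y\rangle$ by \eqref{E:hull}. By convexity,
\[
\langle g_i,z-y\rangle\le f_i(z)-f_i(u)-\langle g_i,\dot u\rangle=f_i(z)-\E_i+\|\dot u\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
For $z\in\HH$, Proposition \ref{P:estimates} allows us to define
\[
W_z(t):=\frac12\|y(t)-z\|^2+\int_t^{+\infty}\|\dot u(r)\|^2\,dr,\qquad
\Phi(z):=\max_i\big(f_i(z)-\E_i^\infty\big).
\]
Since $\E_i(t)\ge\E_i^\infty$, Lemma \ref{L:key} gives
\begin{equation}\label{E:W}
\dot W_z(t)\le\Phi(z)\qquad\text{for all } z\in\HH \text{ and } t\ge0.
\end{equation}
Let $z$ be any weak sequential cluster point of $u(t)$ as $t\to+\infty$. There is at least one, since $u$ is bounded. As $f_i(u(t))\to\E_i^\infty$, weak lower semicontinuity gives $f_i(z)\le\E_i^\infty$ for all $i$.

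\smallskip

\textit{Optimality.} If some $x$ satisfied $f_i(x)<f_i(z)$ for all $i$, we would have $\Phi(x)<0$. By \eqref{E:W}, the nonnegative function $W_x$ would tend to $-\infty$. So $z$ is a weak Pareto optimum.

\smallskip

\textit{Convergence.} Since $\Phi(z)\le0$, the function $W_z$ is nonincreasing by \eqref{E:W}, and so it converges. As $y-u=\dot u\to0$, it follows that $\|u(t)-z\|$ converges. If $z'$ is a second weak cluster point, then
\[
2\langle u(t),z-z'\rangle=\|u(t)-z'\|^2-\|u(t)-z\|^2+\|z\|^2-\|z'\|^2
\]
has a limit. This limit equals both $2\langle z,z-z'\rangle$ and $2\langle z',z-z'\rangle$, so $z=z'$. The bounded curve $u$ has a single weak cluster point, and therefore converges weakly to it.
\end{proof}

The same inequality gives a rate for the values, a question raised in the conclusion of \cite{AG}.

\begin{corollary}\label{C:rate}
Under the assumptions of Theorem \ref{T:main}, there are constants $C,T>0$ such that
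\[
\min_i\big(f_i(u(t))-f_i(z)\big)\le\frac{C(1+\|z\|^2)}t\qquad\text{for all } z\in\HH \text{ and } t\ge T.
\]
\end{corollary}

\begin{proof}
The normalization \eqref{E:normal} only affects $C$ and $T$. Integrating \eqref{E:key} on $[0,t]$, and using that the $\E_i$ are nonincreasing, we get
\[
t\,\min_i\big(\E_i(t)-f_i(z)\big)\le W_z(0).
\]
For $r\ge t$, \eqref{E:energy} gives $(f_i\circ u)'(r)+f_i(u(r))\le\E_i(r)\le\E_i(t)$. So $r\mapsto e^r\big(f_i(u(r))-\E_i(t)\big)$ is nonincreasing on $[t,2t]$. With $M:=\max_i\sup_{r\ge0}\|g_i(r)\|$, this yields
\[
f_i(u(2t))-\E_i(t)\le e^{-t}\big(f_i(u(t))-\E_i(t)\big)\le\tfrac14M^2e^{-t}.
\]
Hence $\min_i\big(f_i(u(2t))-f_i(z)\big)\le W_z(0)/t+\frac14M^2e^{-t}$, and $W_z(0)$ is at most a constant times $1+\|z\|^2$.
\end{proof}

\section{Conclusion}

The convergence theorem for (IMOG) comes down to two inequalities, one for each property of the steepest descent direction. The descent property \eqref{E:descent} gives the dissipation \eqref{E:dissipation}. This is the step where the friction has to be large, and Example \ref{Ex:periodic} shows that some such restriction is necessary. The convex hull property \eqref{E:hull} gives \eqref{E:key}, from which convergence, optimality and the rate all follow. We have not determined whether the constant in the condition $\gamma^2>mL_i$ can be improved.

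\end{document}
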